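\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newcommand{\Reals}{\mathbb R}
\newcommand{\Fld}{\mathbb F}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Null}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\MAE}{\mathrm{MAE}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}

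\title{Matrix Estimation with One-Sided Covariates under Arbitrary Sampling:\\ A Staircase of Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noisy matrix has mean $f(\alpha_u,\beta_i)$, where $f$ is $\lambda$-H\"older, the row covariates $\alpha_u\in[0,1]^{d_1}$ are hidden, and the column covariates $\beta_i\in[0,1]^{d_2}$ are known. Under uniform sampling with $N$ entries per row, Yu (2021) obtained a rate that stops improving once the matrix is tall. We ask how far the rate can be pushed when the sampling probabilities are arbitrary and unknown. For each integer $j$, we give a polynomial-time estimator that, with polynomially many rows, attains in mean absolute error the regression rate for dimension $d_1/j$. We then construct a stratified design on which this rate cannot be improved by low-degree estimators, by algorithms that read few rows, or by constant-depth circuits. When $d_2>3d_1/2$, the two bounds agree up to logarithms on infinitely many intervals of $\log n/\log N$, where $n$ is the number of rows. In all dimensions, these classes need quasi-polynomially many rows to reach the nearly parametric rate, although exhaustive search needs only polynomially many.
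\end{abstract}

\section{Introduction}

Suppose that $n$ anonymous users rate some of $m$ products whose features are public. Yu \cite{Yu21} modeled the expected rating as $F_{ui}=f(\alpha_u,\beta_i)$, with $f$ smooth, $\alpha_u$ hidden and $\beta_i$ known. In her model every entry is observed with the same probability $p$, so a row has $N=mp$ entries on average. For moderate $n$, her nearest neighbor algorithm has mean squared error of order $(nN)^{-2\lambda/(2\lambda+d_1+d_2)}$, the rate of an oracle that sees $\alpha$. For larger $n$ the guarantee freezes, up to logarithms, at
\begin{equation}\label{eq:yu}
N^{-\min\{2\lambda/d_2,\ 4\lambda/(4\lambda+d_2)\}}.
\end{equation}

Both the freezing and the sampling assumption come from one step of that algorithm, which estimates the $L_2$ distance between two rows. The accuracy of this step does not grow with $n$. The step also needs every user to rate products from all over the covariate space. Real users keep to a few corners of the catalog, and two of them may have nothing in common to compare.

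We therefore let the sampling probabilities be arbitrary, and ask what additional rows are worth. If computation is free, the answer is simple: least squares follows the oracle rate, up to a logarithm, all the way down to $1/N$. For efficient estimators, our upper and lower bounds trace a staircase. On the $j$th step the error is that of a regression problem with $N$ samples in dimension $d_1/j$, and climbing to the next step takes a polynomial factor more rows.

\subsection{Related Literature}

\paragraph{Matrix Estimation.}
Least squares over block matrices gives minimax rates for biclustering \cite{GLMZ16}, and low-degree lower bounds for that problem appear in \cite{LG23}. Work since \cite{Yu21} treats nearest neighbors with both sides latent \cite{SPD24} and sieve estimators with side information \cite{ACY26}, including some nonuniform sampling schemes. The standard tools for unrestricted sampling are the max-norm and the trace norm \cite{SS05,SSS14}. If a matrix has $K$ distinct rows and $D$ distinct columns, the max-norm bound asks for about $K$ entries per row once $n\ge D$. This is essentially the first level of our hierarchy. At level $j$ we need $K^{1/j}$ entries per row once $n\ge D^j$. Bounding the Rademacher complexity of a sum-of-squares relaxation is an idea from tensor completion \cite{BM16,FR19}.

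\paragraph{Mixtures and Multitask Learning.}
Trading moments of order $2j$ for a factor $K^{1/j}$ is familiar from clustering \cite{HL18,KSS18}. Kong et al.\ \cite{KSKO20} obtain such a trade-off for mixed linear regression when all tasks share a Gaussian design. Deng and Qiao \cite{DQ24} allow a different design for each task. They show that empirical risk minimization is NP-hard, and ask about improper learners. Our model differs from theirs in having noise and a fixed budget per task, but our bounds do apply to improper estimators. For fully observed spherical Gaussian mixtures, polynomially many samples allow efficient clustering at polylogarithmic separation \cite{LL22}; see \cite{CV26b} for low-degree thresholds with random centers. Our lower bound shows that the analogous statement fails, for the classes we treat, under arbitrary sampling.

\paragraph{Codes and Pairwise Tests.}
Our hard instance uses the limited independence of dual BCH codes \cite{ABI86}. It is a noisy planted constraint satisfaction problem with a $t$-wise uniform predicate, as studied in \cite{FPV18,KMOW17}. Carpentier and Verzelen \cite{CV26a} use dual BCH codewords as the centers of a fully observed mixture. Here the code is spread over the strata of a sampling design, which frees its length from the dimension. Our estimator is built from pairwise tests in the tradition of \cite{DL01,Bar21}, combined through the equilibrium of a symmetric game \cite{Fis84}.

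\subsection{Contributions}

Write $\gamma_j=2\lambda/(2\lambda+d_1/j)$ and $n=N^\nu$.

We give a polynomial-time estimator with mean absolute error $\widetilde O(N^{-\gamma_j/2})$ once $\nu$ exceeds an explicit threshold $\underline\nu_j$. It needs no assumption on the covariates or on the overlap between rows. Since $\gamma_j\to1$, it improves on the absolute error implied by \eqref{eq:yu} in every dimension. We know of no earlier efficient estimator for this model that goes beyond the max-norm rate under arbitrary sampling.

We construct a matching hard instance for every $\nu$ below an explicit threshold $\overline\nu_j$. Its covariates are uniform, every entry has the same marginal chance of being observed, and the sampling is independent of $f$, $\alpha$ and the noise. Nevertheless, every set of $N^{\Omega(1)}$ rows is distributed \emph{exactly} as in a model where the rows carry no information about each other.

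Together the bounds identify the exponent $\gamma_j$ for $\underline\nu_j\le\nu<\overline\nu_j$. In all dimensions they show that the best exponent is
\[
1-\frac{d_1d_2}{4\lambda^2\nu}+O(\nu^{-2}),
\]
whereas exhaustive search has exponent $1$ as soon as $\nu\ge(d_1+d_2)/(2\lambda)$.

There are three limitations. The lower bound is unconditional only for the classes named in the abstract; for general polynomial-time algorithms it is a reduction from a testing problem that we do not prove hard. Between the steps we have only the asymptotic formula above. Finally, our upper bound for \emph{squared} error matches the lower bound only at rates no faster than $N^{-1/2}$.

\section{Model}

We observe a set $\cE\subset[n]\times[m]$, the values $X_{ui}$ for $(u,i)\in\cE$, and the column covariates. We also write $\cE_{ui}$ for the indicator of $(u,i)\in\cE$.

\begin{assumption}[Covariates]
The row covariates $\alpha_u\in[0,1]^{d_1}$ are hidden, and the column covariates $\beta_i\in[0,1]^{d_2}$ are observed. Both are arbitrary.
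\end{assumption}

\begin{assumption}[Latent function]
We have $F_{ui}=f(\alpha_u,\beta_i)$, where $|f|\le1$ and $|f(z)-f(z')|\le L\|z-z'\|_\infty^\lambda$ for some $\lambda\in(0,1]$.
\end{assumption}

\begin{assumption}[Noise]
We have $X_{ui}=F_{ui}+\epsilon_{ui}$, with independent $\epsilon_{ui}\sim N(0,\sigma^2)$ and $\sigma>0$.
\end{assumption}

\begin{assumption}[Arbitrary sampling]
The indicators $\cE_{ui}$ are Bernoulli$(p_{ui})$, independent of each other and of the noise. The $p_{ui}$ are unknown and satisfy $\sum_i p_{ui}\le N$ for every row, where $N\ge3$.
\end{assumption}

We measure error on a fresh draw from the same sampling mechanism:
\[
\MAE=\frac1{nN}\,\E\sum_{u,i}p_{ui}|\hat F_{ui}-F_{ui}|,\qquad
\MSE=\frac1{nN}\,\E\sum_{u,i}p_{ui}(\hat F_{ui}-F_{ui})^2 .
\]
For $p_{ui}\equiv N/m$, the second quantity is the loss of \cite{Yu21}. Constants $c,C,N_0$ depend only on $d_1,d_2,\lambda,L,\sigma$. We put $\Lambda=\log(nN)$ and
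\[
h_j=N^{-1/(2\lambda+d_1/j)},\qquad
\underline\nu_j=\frac{jd_2}{2\lambda+d_1/j},\qquad
\overline\nu_j=\frac{(j+1)d_2-(3/2+2/j)d_1}{2\lambda+d_1/j}.
\]
Thus $h_j^{2\lambda}=N^{-\gamma_j}$.

\section{Algorithm}\label{sec:alg}

Fix a level $j$ and a bandwidth $h\in[N^{-1/(2\lambda)},1]$. Let $\ell=\lceil1/h\rceil$. Cubes of side $1/\ell$ divide the row space into $K=\ell^{d_1}$ cells and the column space into $D=\ell^{d_2}$ cells. Let $b(i)$ be the cell of $\beta_i$. Up to a small error, $F$ is then an $n\times D$ matrix with at most $K$ distinct rows.

\paragraph{Step 1: Relax the number of distinct rows.}
A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $2j$ in $g\in\Reals^D$, such that $\pE1=1$, $\pE P^2\ge0$ whenever $\deg P\le j$, and every monomial has value in $[-1,1]$. Let $\cG_j(K,D)$ be the set of $G\in\Reals^{n\times D}$ for which there are pseudo-expectations $\pE_1,\dots,\pE_n$ and one symmetric $D^j\times D^j$ matrix $\Omega$ with
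\[
G_u=\pE_u[g],\qquad \pE_u\big[g^{\otimes j}(g^{\otimes j})^\top\big]\preceq\Omega\quad\text{for all }u,\qquad \max_t\Omega_{tt}\le K .
\]
This set is compact and convex. It contains every matrix in $[-1,1]^{n\times D}$ with at most $K$ distinct rows $g_1,g_2,\dots$: let $\pE_u$ be evaluation at row $u$, and take $\Omega=\sum_t g_t^{\otimes j}(g_t^{\otimes j})^\top$.

\paragraph{Step 2: Lift entries to distributions.}
Let $J=\lceil N\rceil$ and $V=\{-1,-1+1/J,\dots,1\}$. View $V$ as a cycle of length $2J+1$, with characters
\[
\chi_\omega(v)=\exp\big(2\pi\mathrm i\,\omega Jv/(2J+1)\big),\qquad |\omega|\le J .
\]
Let $\cM$ be the set of arrays $\mu=(\mu_{ub})$ of probability distributions on $V$ such that, for every $\omega\ne0$, the real and imaginary parts of the matrix $(\mu_{ub}[\chi_\omega])_{u,b}$ lie in $\cG_j(K,D)$. Here $\mu_{ub}[\psi]$ denotes the mean of $\psi$ under $\mu_{ub}$.

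\paragraph{Step 3: Solve a symmetric game.}
For $\mu,\mu'\in\cM$ define
\[
\Phi(\mu,\mu')=\sum_{(u,i)\in\cE}\ \sum_{v,v'\in V}\mu_{u,b(i)}(v)\,\mu'_{u,b(i)}(v')\,\sgn(v-v')\,(2X_{ui}-v-v').
\]
This payoff is bilinear and antisymmetric, so the minimax theorem gives $\max_\mu\min_{\mu'}\Phi=0$. Find $\hat\mu\in\cM$ with $\min_{\mu'}\Phi(\hat\mu,\mu')\ge-1$, and let $\hat F_{ui}$ be the mean of $\hat\mu_{u,b(i)}$.

\paragraph{A variant for squared error.}
Let $R=\lceil\log_2(1/h)\rceil$, and let $b_r(i)$ be the dyadic cell of side $2^{-r}$ that contains $\beta_i$. Let $\cH$ consist of the matrices $H\in[-1,1]^{n\times m}$ of the form
\[
H_{ui}=(1+L)\sum_{r=0}^R2^{-r\lambda}G^{(r)}_{u,b_r(i)},\qquad G^{(r)}\in\cG_j(2^{rd_1},2^{rd_2}).
\]
Let $\hat F^{\rm LS}$ minimize $\sum_{\cE}(X_{ui}-H_{ui})^2$ over $\cH$, up to additive error $1$.

\medskip
Both estimators are computed in time polynomial in $n$, $m$ and $N^j$ by the ellipsoid method \cite{GLS88}. Indeed, the feasible sets are projections of bounded spectrahedra of that size, and the concave function $\min_{\mu'}\Phi(\cdot,\mu')$ is evaluated by a semidefinite program. For a strictly feasible point, take every $\mu_{ub}$ uniform, every $\pE_u$ equal to the uniform law on $[-\frac12,\frac12]^D$, and $\Omega$ equal to its order-$j$ moment matrix plus $I/2$. Neither estimator uses $p$ or $\sigma$.

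\section{Hard Instance}\label{sec:hard}

Fix $j>2d_1/d_2$. In this section $\ell$ is the power of two in $[1/h_j,2/h_j)$, and $D=\ell^{d_2}$. Let $s$ be the largest power of two with $2s^j\le\ell^{d_1}$, so that
\begin{equation}\label{eq:s}
\ell^{d_1/j}/4\le s\le\ell^{d_1/j}.
\end{equation}
The hypotheses of Theorem \ref{thm:lower} will ensure $s\ge2$. All covariates are independent and uniform.

\paragraph{The design.}
Divide the $D$ column cells into $s$ \emph{strata} of $D/s$ cells each, indexed by the finite field $\Fld_s$. Write $x(b)$ for the stratum of cell $b$, and $m_b$ for the number of columns in that cell. In each stratum $x$, row $u$ chooses one cell $b_{ux}$, uniformly and independently of everything else. Set
\[
p_{ui}=\min\{1,\ N/(s\,m_{b(i)})\}\quad\text{if row $u$ chose }b(i),\qquad p_{ui}=0\quad\text{otherwise}.
\]
Then $\sum_ip_{ui}\le N$. In words, each user picks one subcategory from each category and rates random products in it.

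\paragraph{The function.}
For $x\in\Fld_s$ let
\[
H_x=(1,x,x^3,\dots,x^{2j-1})\in\Fld_2\times\Fld_s^j,
\]
viewed as a binary vector of length $1+j\log_2s$. Label the row cells by binary vectors $\tau$ of this length, using each of the $2s^j$ labels equally often. Draw an independent uniform bit $g_b$ for each column cell. On the product of a row cell with label $\tau$ and a column cell $b$, put
\[
f(z)=\kappa\,\ell^{-\lambda}\varphi(z)\,(-1)^{g_b+\langle\tau,H_{x(b)}\rangle},\qquad\kappa=\min\{1,L,\sigma/2\}.
\]
Here $\varphi(z)\in[0,\frac12]$ is $\ell$ times the $\ell_\infty$ distance from $z$ to the boundary of its product cell.

\paragraph{The two laws.}
Let $\tau_u$ be the label of the cell of $\alpha_u$. Wherever $p_{ui}>0$ we have
\begin{equation}\label{eq:signs}
F_{ui}=a_{ui}\,y_{u,x(b(i))},\qquad a_{ui}=\kappa\ell^{-\lambda}\varphi(\alpha_u,\beta_i),\qquad y_{ux}=(-1)^{g_{b_{ux}}+\langle\tau_u,H_x\rangle}.
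\end{equation}
Call the resulting law $\Prob$. Let $\Null$ be the same law, except that the $y_{ux}$ are independent uniform signs.

\section{Theoretical Guarantees}

We first record what is possible with unlimited computation. The argument is the standard one for block models \cite{GLMZ16}.

\begin{proposition}\label{prop:stat}
Under Assumptions 1--4, some estimator has
\[
\MSE\le C\big((nN)^{-2\lambda/(2\lambda+d_1+d_2)}+N^{-1}\big)\log N .
\]
\end{proposition}

Level $j$ of our hierarchy has the oracle rate with $(n,d_1)$ replaced by $(n^{1/j},d_1/j)$, until it reaches its step.

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions 1--4 hold, let $1\le j\le\log N$, and set
\[
h=\max\big\{h_j,\ (n^{1/j}N)^{-1/(2\lambda+d_2+d_1/j)}\big\}.
\]
Then
\[
\MAE(\hat F)\le C\Lambda^3h^\lambda,\qquad \MSE(\hat F^{\rm LS})\le C\Lambda^3\big(h^{2\lambda}+N^{-1/2}\big).
\]
If $n\ge N^{\underline\nu_j}$, then $h=h_j$.
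\end{theorem}

An estimator has \emph{row degree} at most $r$ if each $\hat F_{ui}$ is a sum of arbitrary functions, each involving the observed values of at most $r$ rows. This includes all polynomials of degree $r$, the class used in the low-degree framework \cite{SW22}. In parts (a)--(c) below, the functions, algorithms and circuits may depend in any way on $\beta$, $p$ and $\cE$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $N\ge N_0$, $m\ge2^{d_2}N^{1+d_2/(2\lambda)}$ and $2d_1/d_2<j\le\log N/\log\log N$. Let the integer $k$ satisfy
\[
2\le k\le\tfrac12h_j^{-(d_2-2d_1/j)},\qquad \delta:=2nk^{j+1}N^{-\overline\nu_j}\le\tfrac12 .
\]
Every instance drawn from $\Prob$ satisfies Assumptions 1--4. With probability at least $1-\delta^2$ over the choices $(b_{ux})$, every set of $k$ rows has the same conditional law under $\Prob$ and $\Null$. Moreover, the following hold for the risks averaged over $\Prob$.
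\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Every estimator of row degree at most $k/2$ has $\MSE\ge ch_j^{2\lambda}$.
\item If each $\hat F_{ui}$ is computed by adaptively reading at most $k-1$ rows, then $\MAE\ge ch_j^\lambda$.
\item Suppose the sign of each $\hat F_{ui}$ is computed by an AND/OR/NOT circuit of depth $d$ and size at most $\exp(k^{c/d^2})$, each of whose input bits is a function of one observed value. If $k$ is large enough in terms of $d$, then $\MAE\ge ch_j^\lambda$.
\item Any estimator with $\MAE\le ch_j^\lambda$ yields, with polynomial overhead, a test that distinguishes $\Prob$ from $\Null$ with advantage at least $c$. The test uses two independent samples $(\cE,X)$ drawn from the same $(p,F)$.
\end{enumerate}
\end{theorem}

Part (d) extends the bound to all polynomial-time estimators if this testing problem is hard. The exact agreement on $k$ rows is evidence for hardness but not a proof, since limited independence can fail to fool efficient algorithms even in the presence of noise \cite{HW21}. The noise matters here: the signs satisfy linear equations over $\Fld_2$, but they are seen through a channel with constant error probability.

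Say that an error level $\eta$ is \emph{blocked} if (a)--(d) hold with $\eta$ in place of $h_j^\lambda$, with $k=N^{\Omega(1)}$ and $\delta\to0$.

\begin{corollary}[The staircase]\label{cor}
Let $N\to\infty$ and $m\ge2^{d_2}N^{1+d_2/(2\lambda)}$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Let $n=\lceil N^\nu\rceil$ with $\underline\nu_j\le\nu<\overline\nu_j$. This interval is nonempty exactly when $d_2>(3/2+2/j)d_1$. Then $\MAE=\widetilde O(N^{-\gamma_j/2})$ is attained in polynomial time, and the level $N^{-\gamma_j/2}$ is blocked. If $j\le d_1/(2\lambda)$, then $\MSE=\widetilde O(N^{-\gamma_j})$ is attained as well.
\item For all $d_1,d_2,\lambda$ and all large fixed $\nu$, there are $\gamma^-,\gamma^+$, both equal to $1-\frac{d_1d_2}{4\lambda^2\nu}+O(\nu^{-2})$, with the following property. For $n=\lceil N^\nu\rceil$, $\MAE=\widetilde O(N^{-\gamma^-/2})$ is attained in polynomial time, and the level $N^{-\gamma^+/2}$ is blocked.
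\item With $n=\lceil\exp(C\log^2N/\log\log N)\rceil$ rows, $\MAE\le N^{-1/2}\log^CN$ is attained in time polynomial in $n$ and $m$. For every $a>0$ there is $c_a>0$ such that the level $N^{-1/2}\log^aN$ is blocked whenever $n\le\exp(c_a\log^2N/\log\log N)$.
\end{enumerate}
\end{corollary}

For example, take $\lambda=1$, $d_1=1$ and $d_2=4$. The exponent in \eqref{eq:yu} is $1/2$, and exhaustive search has exponent $1$ for $\nu\ge5/2$. The first steps of the staircase are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Range of $\nu$ & $[\frac43,\frac32)$ & $[\frac{16}5,\frac{19}5)$ & $[\frac{36}7,\frac{83}{14})$ & $[\frac{64}9,8)$\\[2pt]
Exponent of $\MAE^2$ & $2/3$ & $4/5$ & $6/7$ & $8/9$\\
\bottomrule
\end{tabular}
\end{center}

The corollary is not confined to tall matrices. When $\nu>1+d_2/(2\lambda)$ we may take $m=n$, which gives a sparse square matrix.

\section{Proof Sketch}

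Both bounds come from the relation $s^j\approx K$. Here $K$ is the number of row types, and $s\approx Nh^{2\lambda}$ is the signal-to-noise ratio of one row at resolution $h$.

For the upper bound, the single matrix $\Omega$ controls the $2j$th power of every row's correlation with its noise. With $D^j$ rows these powers concentrate, and taking the $2j$th root leaves a cost of $K^{1/j}$ per row. Used directly in least squares, this gives only a slow rate. The game in Step 3 removes that loss. Playing against the truth bounds the absolute error by a correlation between the noise and $\sgn(v-F_{ui})$. The Fourier coefficients of a sign function have logarithmic total mass, and each frequency is controlled by the same relaxation.

For the lower bound, $2s^j$ row types suffice to make any $2j+1$ of a row's $s$ signs independent. A dependence among rows therefore needs each participating row to share at least $2j+2$ cells with the others. Below about $s^{j/2}(D/s^2)^{j+1}$ rows, no small group of rows does this. Stratification is essential: if a row saw two cells $b,b'$ of the same stratum, the product of their signs would be $(-1)^{g_b+g_{b'}}$, whatever its type.

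\appendix

\section{Statement of Lemmas}

Let $A=\max\{1,\sigma\}$. Call an array $(\zeta_{ui})$ \emph{admissible} if its entries are independent and centered, and $\E|\zeta_{ui}|^r\le p_{ui}(A\sqrt r)^r$ for all integers $r\ge2$. Three examples are $\cE_{ui}\epsilon_{ui}$, $p_{ui}-\cE_{ui}$, and $\cE_{ui}$ times an independent random sign. Multiplying by deterministic weights in $[-1,1]$ preserves admissibility. For $1\le j\le\log N$, put
\[
\cR(K,D)=\Big(\frac{K^{1/j}+D(K/n)^{1/j}}{N}\Big)^{1/2}.
\]

\begin{lemma}\label{lem:rad}
For all $K,D\ge1$, every map $b:[m]\to[D]$, and every admissible $\zeta$,
\[
\frac1{nN}\,\E\sup_{G\in\cG_j(K,D)}\Big|\sum_{u,i}\zeta_{ui}G_{u,b(i)}\Big|\le C\Lambda^{3/2}\sqrt{\log(2D)}\ \cR(K,D).
\]
\end{lemma}

\begin{lemma}\label{lem:fourier}
Let $\psi_{ui}:V\to\Reals$ be deterministic functions, each with total variation at most $4$ around the cycle $V$. For $K,D,\cM$ as in Section \ref{sec:alg} and every admissible $\zeta$,
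\[
\frac1{nN}\,\E\sup_{\mu\in\cM}\sum_{u,i}\zeta_{ui}\,\mu_{u,b(i)}[\psi_{ui}]\le C\Lambda^3\,\cR(K,D).
\]
\end{lemma}

The next two lemmas assume the hypotheses of Theorem \ref{thm:lower}. Let $\cD=(\beta,(b_{ux}),(a_{ui}))$, which determines $p$. The cell of $\alpha_u$ is independent of its position within the cell. Hence, given $(\cD,\cE,\epsilon)$, the vectors $g,\tau_1,\dots,\tau_n$ are still independent and uniform under $\Prob$.

\begin{lemma}\label{lem:indep}
There is an event $\cA$, determined by $(b_{ux})$ and of probability at least $1-\delta^2$, on which the following holds under $\Prob$. Given $(\cD,\cE,\epsilon)$, the signs $y_{ux}$ in any $k$ rows are independent and uniform.
\end{lemma}

\begin{lemma}\label{lem:null}
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The function $f$ of Section \ref{sec:hard} satisfies Assumption 2.
\item Under $\Null$, every guess of $y_{ux}$ based on $\cD$ and one sample $(\cE,X)$ is wrong with probability at least $1/4$, given $\cD$.
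\item For $r\in\{1,2\}$, we have $\E\big[\sum_{u,i}p_{ui}a_{ui}^r\mid(b_{ux})\big]\ge c\,nNh_j^{r\lambda}$.
\end{enumerate}
\end{lemma}

\section{Proof of Main Theorems}

For a bandwidth $h$, let $\bar F_{ui}\in V$ be the value of $f$ at the center of the cell containing $(\alpha_u,\beta_i)$, rounded to $V$. Then
\[
|\bar F_{ui}-F_{ui}|\le\eta:=Lh^\lambda+1/N\le Ch^\lambda .
\]
The matrix $\bar F$ is constant on column cells and has at most $K$ distinct rows.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The choice of $h$ gives
\begin{equation}\label{eq:balance}
h^{-d_1/j}/N\le h^{2\lambda},\qquad h^{-d_2-d_1/j}/(n^{1/j}N)\le h^{2\lambda}.
\end{equation}
Since $\ell\le2/h$, we get $\cR(K,D)\le Ch^\lambda$. If $n\ge N^{\underline\nu_j}=h_j^{-jd_2}$, then the second term in the definition of $h$ is at most $h_j$.

\emph{Absolute error.} Let $\bar\mu$ consist of point masses at the entries of $\bar F$. Its Fourier matrices have at most $K$ distinct rows, so $\bar\mu\in\cM$. Define
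\[
\psi_{ui}(v)=|v-\bar F_{ui}|,\qquad \psi'_{ui}(v)=\sgn(v-\bar F_{ui}).
\]
Each has variation at most $2$ along $V$ and a jump of at most $2$ between the endpoints, so Lemma \ref{lem:fourier} applies to both. We have the identity
\[
\sgn(v-\bar F_{ui})(2X_{ui}-v-\bar F_{ui})=-\psi_{ui}(v)+2\psi'_{ui}(v)\,(\epsilon_{ui}+F_{ui}-\bar F_{ui}).
\]
Thus $\Phi(\hat\mu,\bar\mu)\ge-1$ implies
\[
\sum_{u,i}p_{ui}\hat\mu_{u,b(i)}[\psi_{ui}]\le1+2\eta|\cE|
+2\sum_{u,i}\cE_{ui}\epsilon_{ui}\hat\mu_{u,b(i)}[\psi'_{ui}]
+\sum_{u,i}(p_{ui}-\cE_{ui})\hat\mu_{u,b(i)}[\psi_{ui}].
\]
By Jensen's inequality, $|\hat F_{ui}-F_{ui}|\le\eta+\hat\mu_{u,b(i)}[\psi_{ui}]$. Take expectations and apply Lemma \ref{lem:fourier} to the last two sums. This gives
\[
\MAE\le3\eta+\frac1{nN}+C\Lambda^3\cR(K,D)\le C\Lambda^3h^\lambda .
\]

\emph{Squared error.} Let $F^{(r)}$ be obtained by evaluating $f$ at the centers of the dyadic cells of side $2^{-r}$, and put $F^{(-1)}=0$. The difference $F^{(r)}-F^{(r-1)}$ is bounded by $(1+L)2^{-r\lambda}$, has at most $2^{rd_1}$ distinct rows, and is constant on the column cells of level $r$. Hence $F^{(R)}\in\cH$, and $|F^{(R)}-F|\le Lh^\lambda$ entrywise. Comparing $\hat F^{\rm LS}$ with $F^{(R)}$ gives
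\[
nN\cdot\MSE\le1+nNL^2h^{2\lambda}
+2\,\E\sup_{H\in\cH}\sum_{u,i}\cE_{ui}\epsilon_{ui}H_{ui}
+\E\sup_{H\in\cH}\sum_{u,i}(p_{ui}-\cE_{ui})(H_{ui}-F_{ui})^2 .
\]
The map $t\mapsto(t-F_{ui})^2$ is $4$-Lipschitz on $[-1,1]$. By symmetrization and contraction \cite{LT91}, the last term is at most $8\,\E\sup_H\sum\varsigma_{ui}\cE_{ui}H_{ui}$, where the $\varsigma_{ui}$ are independent random signs. Applying Lemma \ref{lem:rad} at each dyadic level yields
\[
\MSE\le Ch^{2\lambda}+\frac{C\Lambda^2}{\sqrt N}\sum_{r=0}^R2^{-r\lambda}\Big(2^{rd_1/(2j)}+n^{-1/(2j)}2^{r(d_2+d_1/j)/2}\Big).
\]
Each of the two geometric sequences is largest at an endpoint. After division by $\sqrt N$, its value is at most $N^{-1/2}$ at $r=0$, and at most $Ch^{2\lambda}$ at $r=R$ by \eqref{eq:balance}. There are at most $C\Lambda$ terms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We have $\ell\ge N^{1/(2\lambda+d_1)}$ and $j\le\log N/\log\log N$, so $s\ge2$ for $N\ge N_0$. The first two claims follow from Lemmas \ref{lem:null}(i) and \ref{lem:indep}.

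Fix $(u,i)$ with $p_{ui}>0$. Let $\hat y_{ui}\in\{\pm1\}$ be the sign of $\hat F_{ui}$, with ties broken as $+1$. Let $W_{ui}$ be the event that $\hat y_{ui}$ differs from $y_{u,x(b(i))}$. On $W_{ui}$ we have $|\hat F_{ui}-F_{ui}|\ge a_{ui}$. By Lemma \ref{lem:null}(ii), $\Null(W_{ui}\mid\cD)\ge1/4$.

\emph{Parts (a)--(c).} Work on $\cA$, and condition on $\cD$, $\cE$, $\epsilon$ and any coins of the estimator. Each observed value is now a function of one sign in its own row.

In case (a), $(\hat F_{ui}-F_{ui})^2$ is a sum of functions of at most $k$ rows of signs. By Lemma \ref{lem:indep}, it has the same conditional mean under $\Prob$ and $\Null$. Averaging over $\cE$, $\epsilon$ and the coins gives
\[
\E_\Prob[(\hat F_{ui}-F_{ui})^2\mid\cD]\ge a_{ui}^2/4 .
\]

In case (b), $W_{ui}$ is decided by a tree that reads at most $k$ rows. Each leaf has the same probability under both laws, so $\Prob(W_{ui}\mid\cD)\ge1/4$.

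In case (c), $W_{ui}$ is computed from the signs by a circuit of depth $O(d)$ and comparable size. Braverman's theorem \cite{Bra10} states that a circuit of depth $d$ and size $S$ has acceptance probabilities within $\varepsilon$ of each other under the uniform law and under any $(\log(S/\varepsilon))^{O(d^2)}$-wise independent law. Our signs are $k$-wise independent. Taking $\varepsilon=1/8$ gives $\Prob(W_{ui}\mid\cD)\ge1/8$.

In each case, multiply the resulting bound on the loss by $p_{ui}\mathbf 1_\cA$ and sum over $(u,i)$. Lemma \ref{lem:null}(iii) and $\Prob(\cA)\ge3/4$ complete the proof.

\emph{Part (d).} Let $w=\E\sum p_{ui}a_{ui}\ge c\,nNh_j^\lambda$, and suppose $nN\cdot\MAE\le w/8$. Run the estimator on the first sample. From the second sample $(\cE',X')$, form
\[
Z=\sum_{u,i}\cE'_{ui}X'_{ui}\hat y_{ui}.
\]
Under either law, $\E Z=w-2\,\E\sum p_{ui}a_{ui}\mathbf 1_{W_{ui}}$. Hence $\E_\Prob Z\ge3w/4$ and $\E_\Null Z\le w/2$. Since $Nh_j^{2\lambda}\ge1$, under either law we also have
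\[
\E Z^2\le(nNh_j^\lambda)^2+(1+\sigma^2)nN\le Cw^2 .
\]
Clip $Z$ to $[-T,T]$, where $T=C'nNh_j^\lambda$, and call the result $Z'$. For $C'$ large, clipping changes each mean by at most $\E Z^2/T\le w/16$. The test that accepts with probability $\frac12+Z'/(2T)$ therefore has advantage at least $w/(16T)\ge c$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Whenever $jd_2>2d_1$ and $\nu<\overline\nu_j$, Theorem \ref{thm:lower} applies with $k=\lfloor N^\theta\rfloor$ for a small fixed $\theta>0$, and $\delta\to0$. The inequality $\underline\nu_j<\overline\nu_j$ implies $jd_2>2d_1$, and $j\le d_1/(2\lambda)$ is equivalent to $\gamma_j\le1/2$. Together with Theorem \ref{thm:upper}, this proves (i).

For (ii), both $\underline\nu_j$ and $\overline\nu_j$ equal $jd_2/(2\lambda)+O(1)$. So there are $j^-,j^+$, both equal to $2\lambda\nu/d_2+O(1)$, with $\underline\nu_{j^-}\le\nu<\overline\nu_{j^+}$. Take $\gamma^\pm=\gamma_{j^\pm}$ and use $\gamma_j=1-d_1/(2\lambda j)+O(j^{-2})$.

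For (iii), let $j=\lfloor\theta\log N/\log\log N\rfloor$ with $\theta\in(0,1]$ fixed. Then
\[
h_j^\lambda=N^{-1/2}(\log N)^{(1+o(1))d_1/(4\lambda\theta)},\qquad
\underline\nu_j,\ \overline\nu_j=(1+o(1))\,jd_2/(2\lambda).
\]
The upper bound follows from Theorem \ref{thm:upper} with $\theta=1$, because $N^j=n^{O(1)}$. For the lower bound, take $\theta<d_1/(4\lambda a)$ and $k=\lfloor N^{d_2/(8\lambda)}\rfloor$. The hypotheses of Theorem \ref{thm:lower} then hold, with $\delta\to0$, for all $n\le N^{jd_2/(4\lambda)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
Take $h=\max\{(nN)^{-1/(2\lambda+d_1+d_2)},N^{-1/(2\lambda)}\}$. Let $\Theta$ be the set of $V$-valued matrices that are constant on column cells and have at most $K$ distinct rows. Then $\bar F\in\Theta$ and $\log|\Theta|\le C(n+KD)\log N$. Let $\hat H$ be the least squares estimator over $\Theta$.

For $H\in\Theta$, write $\Delta=H-F$ and $U_H=\sum\cE_{ui}(\Delta_{ui}^2-2\epsilon_{ui}\Delta_{ui})$, so that $\hat H$ minimizes $U_H$. With $t=1/(4+4\sigma^2)$ and $|\Delta_{ui}|\le2$,
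\[
\E e^{-t(\Delta_{ui}^2-2\epsilon_{ui}\Delta_{ui})}\le e^{-t\Delta_{ui}^2/2}\le1-t\Delta_{ui}^2/4 .
\]
Hence $\E\exp(\frac t4\sum p_{ui}\Delta_{ui}^2-tU_H)\le1$. Summing over $\Theta$ and applying Jensen's inequality gives
\[
\tfrac t4\,nN\cdot\MSE\le\log|\Theta|+t\,\E U_{\hat H}\le\log|\Theta|+t\,\E U_{\bar F}\le\log|\Theta|+t\,nN\eta^2 .
\]
Substituting $h$ gives the claim.
\end{proof}

\section{Complexity of the Relaxation}

\begin{proof}[Proof of Lemma \ref{lem:rad}]
Define independent vectors $\xi_u\in\Reals^D$ by $\xi_{ub}=\sum_{i:b(i)=b}\zeta_{ui}$. Let $q=\max\{j,\lceil\log n\rceil\}\le2\Lambda$ and $B=8A^2q^3N$.

\emph{Moments.} For every row $u$ and every integer $1\le r\le q$,
\begin{equation}\label{eq:mom}
\sum_{i_1,\dots,i_{2r}}\big|\E\,\zeta_{ui_1}\cdots\zeta_{ui_{2r}}\big|\le(2r)^{2r}N^r(2rA^2)^r\le B^r .
\end{equation}
To see this, group the tuples by the partition of $[2r]$ recording which indices are equal. There are at most $(2r)^{2r}$ partitions. Only those without singletons contribute, and they have at most $r$ blocks. A block of size $t$ contributes at most $\sum_i\E|\zeta_{ui}|^t\le N(A\sqrt{2r})^t$.

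Put $Y_u=\xi_u^{\otimes j}$. By \eqref{eq:mom} with $r=j$, the absolute values of the entries of $\E Y_uY_u^\top$ sum to at most $B^j$. By \eqref{eq:mom} with $r=q$, we have $\E\|\xi_u\|_2^{2q}\le B^q$. Therefore
\begin{equation}\label{eq:max}
\E\max_u\|Y_u\|_2^2\le(nB^q)^{j/q}\le(eB)^j .
\end{equation}

\emph{Concentration.} Let
\[
\Gamma=B^jI+\sum_u\E Y_uY_u^\top,\qquad Z=\Big\|\sum_u\Gamma^{-1/2}Y_uY_u^\top\Gamma^{-1/2}\Big\| .
\]
For independent positive semidefinite $d\times d$ matrices $T_u$, the matrix Rosenthal inequality \cite{Tro16} states that
\[
\E\Big\|\sum_uT_u\Big\|\le2\Big\|\sum_u\E T_u\Big\|+C\log(2d)\,\E\max_u\|T_u\| .
\]
With \eqref{eq:max}, it gives $\E Z\le2+Ce^jj\log(2D)$. Hence $\E Z^{1/(2j)}\le C\sqrt{\log(2D)}$.

\emph{The certificate.} Let $G\in\cG_j(K,D)$, with witnesses $\pE_u$ and $\Omega$. For each real $a$, the univariate polynomial $t^{2j}-a^{2j}-2ja^{2j-1}(t-a)$ is nonnegative, so it is a sum of squares. Substitute $t=\langle\xi_u,g\rangle$ and $a=\langle\xi_u,G_u\rangle$, and apply $\pE_u$. This gives
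\[
\langle\xi_u,G_u\rangle^{2j}\le\pE_u\langle\xi_u,g\rangle^{2j}\le Y_u^\top\Omega Y_u .
\]
The matrix $\Omega$ is positive semidefinite with diagonal at most $K$, so all its entries lie in $[-K,K]$. Since $\sum_uY_uY_u^\top\preceq Z\Gamma$,
\[
\sum_u\langle\xi_u,G_u\rangle^{2j}\le Z\operatorname{tr}(\Omega\Gamma)\le ZKB^j(D^j+n).
\]
By H\"older's inequality, simultaneously for all $G\in\cG_j(K,D)$,
\[
\sum_u|\langle\xi_u,G_u\rangle|\le n\sqrt B\,Z^{1/(2j)}\big(K+KD^j/n\big)^{1/(2j)} .
\]
Take expectations, and use $(K+KD^j/n)^{1/j}\le K^{1/j}+D(K/n)^{1/j}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fourier}]
Expand $\psi_{ui}=\sum_{|\omega|\le J}c_{ui}(\omega)\chi_\omega$. For $\omega\neq0$, summation by parts around the cycle gives
\[
|c_{ui}(\omega)|\le\frac{4}{(2J+1)\cdot2|\sin(\pi\omega/(2J+1))|}\le\frac1{|\omega|}.
\]
The term $\sum\zeta_{ui}c_{ui}(0)$ does not depend on $\mu$ and has mean zero. Since $\psi_{ui}$ is real, we may replace the term of each frequency $\omega\ne0$ by its real part,
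\[
\sum_{u,i}\zeta_{ui}\operatorname{Re}c_{ui}(\omega)\operatorname{Re}\mu_{u,b(i)}[\chi_\omega]
-\sum_{u,i}\zeta_{ui}\operatorname{Im}c_{ui}(\omega)\operatorname{Im}\mu_{u,b(i)}[\chi_\omega].
\]
The arrays $|\omega|\zeta_{ui}\operatorname{Re}c_{ui}(\omega)$ and $|\omega|\zeta_{ui}\operatorname{Im}c_{ui}(\omega)$ are admissible, and both Fourier matrices lie in $\cG_j(K,D)$. Apply Lemma \ref{lem:rad} to each sum. The claim follows because $\sum_{0<|\omega|\le J}1/|\omega|\le C\Lambda$ and $\log(2D)\le C\Lambda$.
\end{proof}

\section{Analysis of the Hard Instance}

\begin{proof}[Proof of Lemma \ref{lem:indep}]
\emph{The code.} Let $\cC$ be the family of sets $S\subset\Fld_s$ with $\sum_{x\in S}H_x=0$. This is an extended BCH code, and it is closed under symmetric difference. The first coordinate of $H_x$ forces $|S|$ to be even. Squaring is additive in $\Fld_s$, so $\sum_{x\in S}x^r=0$ for all $1\le r\le2j$. If $0<|S|\le2j$, this contradicts the invertibility of the Vandermonde matrix on the nonempty set $S\setminus\{0\}$. Thus every nonempty member of $\cC$ has size at least $2j+2$.

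Two distinct members of size $t$ cannot share $t-j$ elements, since their symmetric difference would have size at most $2j$. Hence $\cC$ has at most $s^{t-j}$ members of size $t\ge2j+2$.

\emph{Dependencies.} Let $S_1,\dots,S_n\subset\Fld_s$. By \eqref{eq:signs}, averaging over $g$ and the $\tau_u$ gives
\begin{equation}\label{eq:dep}
\E_{g,\tau}\prod_u\prod_{x\in S_u}y_{ux}
=\mathbf 1\{S_u\in\cC\text{ for all }u\}\ \E_g\prod_u\prod_{x\in S_u}(-1)^{g_{b_{ux}}}\ \in\{0,1\}.
\end{equation}
Let $\cA$ be the event that \eqref{eq:dep} vanishes for every family with between $1$ and $k$ nonempty sets. On $\cA$, all nontrivial Fourier coefficients of the law of any $k$ rows vanish, so that law is uniform.

\emph{Counting them.} Define
\[
\rho_x=\frac sD\sum_{b:\,x(b)=x}(-1)^{g_b},\qquad Y=\sum_{\emptyset\ne S\in\cC}\ \prod_{x\in S}\rho_x .
\]
The choices $b_{ux}$ are independent, so averaging \eqref{eq:dep} over them replaces each $(-1)^{g_{b_{ux}}}$ by $\rho_x$. Summing over all families with $v$ nonempty sets and applying Markov's inequality,
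\[
\Prob(\cA^c)\le\sum_{v=1}^k\binom nv\E Y^v .
\]
The $\rho_x$ are independent and centered, with variance $s/D$. In particular $\E Y=0$.

Let $Y_t$ collect the terms of $Y$ with $|S|=t$. It is a polynomial of degree $t$ in the signs $(-1)^{g_b}$. Its terms are orthogonal, so
\[
\|Y_t\|_2^2\le s^{t-j}(s/D)^t=s^{-j}(s^2/D)^t .
\]
The hypercontractive inequality \cite[Theorem 9.21]{OD14} states that $\|Y_t\|_v\le(v-1)^{t/2}\|Y_t\|_2$ for $v\ge2$. By \eqref{eq:s} and the hypothesis on $k$, we have $ks^2/D\le1/2$. Only even $t\ge2j+2$ occur. So for $2\le v\le k$,
\[
n\|Y\|_v\le ns^{-j/2}\sum_{r\ge j+1}\Big(\frac{ks^2}D\Big)^r
\le\frac{2nk^{j+1}s^{3j/2+2}}{D^{j+1}}
\le2nk^{j+1}\ell^{-[(j+1)d_2-(3/2+2/j)d_1]}\le\delta .
\]
The last step uses $\ell\ge1/h_j$, and that the bracket is positive when $jd_2>2d_1$. Therefore $\Prob(\cA^c)\le\sum_{v\ge2}\delta^v/v!\le\delta^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:null}]
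(i) Within a cell, $\varphi$ is $\ell$-Lipschitz. If $z$ and $z'$ lie in different cells, the segment between them meets the boundary of each, so $\varphi(z)+\varphi(z')\le\ell\|z-z'\|_\infty$. In both cases,
\[
|f(z)-f(z')|\le\kappa\ell^{-\lambda}\min\{1,\ell\|z-z'\|_\infty\}\le L\|z-z'\|_\infty^\lambda .
\]
Also $|f|\le\kappa\le1$.

(ii) Under $\Null$ and given $(\cD,\cE)$, the only data that depend on $y_{ux}$ are the entries of row $u$ in cell $b_{ux}$. The other data are independent of these entries and of $y_{ux}$. The two possible Gaussian laws of these entries are at total variation distance at most $\sqrt{I_{ux}}$, where
\[
I_{ux}=\sigma^{-2}\sum_{i:\,b(i)=b_{ux}}\cE_{ui}a_{ui}^2 .
\]
The $p_{ui}$ in one cell sum to at most $N/s$. By \eqref{eq:s}, $N\ell^{-2\lambda}\le\ell^{d_1/j}\le4s$. Hence
\[
\E[I_{ux}\mid\cD]\le\frac Ns\cdot\frac{\kappa^2\ell^{-2\lambda}}{4\sigma^2}\le\frac14 .
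\]
The error probability is therefore at least $\frac12\big(1-\E[\sqrt{I_{ux}}\mid\cD]\big)\ge\frac14$.

(iii) The count $m_b$ is binomial with mean $m/D\ge N$. By the Paley--Zygmund inequality, $\Prob(m_b\ge N/2)\ge1/8$, so $\E\min\{m_b,N/s\}\ge N/(16s)$. Given the cells of all the covariates, their positions within the cells are uniform. The conditional mean of $\varphi(\alpha_u,\beta_i)^r$ is thus a positive constant depending only on $r$ and $d_1+d_2$. In a chosen cell, the $p_{ui}$ sum to $\min\{m_b,N/s\}$. Sum over the $ns$ chosen cells and use $\ell\le2/h_j$.
\end{proof}

\end{document}
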